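# Exact Inference in Bayesian Networks with Additive Probability Tables: Rank-Width Bounds for Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact inference in Bayesian networks whose variables take values in a finite abelian group, given with the input, and whose probability tables depend only on the sum of the parents. Boolean networks with symmetric tables are a special case. Let $w$ be the rational rank-width of the unmoralized graph. Instances of size $s$ can be solved in time $s^{O(w+1)}$. Our main result is a converse that holds graph by graph. On *every* $n$-node dag with $w$ at least a suitable power of $\log n$, inference encodes 3-SAT on $w^{\Omega(1)}$ clauses, through a nonuniform subexponential reduction. Hence, if 3-SAT on $N$ clauses requires circuits of size $2^{N^{\Omega(1)}}$, a class of dags admits quasi-polynomial exact inference if and only if its rank-width is polylogarithmic. Unless FPT = W[1], a recursively enumerable class admits polynomial inference if and only if its rank-width is bounded. These hardness results use large groups. For Boolean variables we prove an unconditional lower bound of $2^w$ for monotone arithmetic circuits.

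## 1 INTRODUCTION

Inference in a Bayesian network (BN) is efficient when the moralized graph has small treewidth (Lauritzen and Spiegelhalter, 1988). For unrestricted conditional probability tables (CPTs), conditional lower bounds show that essentially no other property of the graph helps (Chandrasekaran et al., 2008; Kwisthout et al., 2010; Marx, 2010).

A node with many parents, however, needs a concise CPT. The simplest choice is a symmetric one, which depends only on how many parents take each value. Rosenkrantz et al. (2014) showed that such networks admit polynomial inference when the *unmoralized* graph has bounded treewidth, and that the problem is #P-hard on unrestricted graphs. This leaves open which graphs are tractable. Treewidth is not the answer, since a complete bipartite network is easy: all its children see the same count. The usual hardness proofs also fail, because they delete unwanted edges and a symmetric CPT cannot ignore selected parents.

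**Our Contributions:** We answer the question for *additive* BNs. Their variables take values in a finite abelian group that is part of the input, and each CPT depends on the sum of the parents. The relevant parameter is the rational rank-width $w$ of the dag.

1. Exact inference takes time $s^{O(w+1)}$ on instances of size $s$ (Theorem 3.2). This follows established methods.
2. **Main result.** For each $0<\varepsilon\le1$, every $n$-node dag with $w$ above a suitable power of $\log n$ supports a nonuniform reduction of size $2^{N^\varepsilon}$ from 3-SAT on $N$ clauses, for some $N\ge w^{\varepsilon/200}$ (Theorem 4.13). The reduction neither adds nor removes any node or edge.
3. Suppose 3-SAT requires circuits of size $2^{N^{\Omega(1)}}$. Then exact inference on a class of dags is quasi-polynomial precisely when $w$ is polylogarithmic on the class. Above a polylogarithmic threshold, the exponent in item 1 is optimal up to a polynomial (Corollary 4.14). Nothing is assumed about the class.
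4. Unless FPT = W[1], inference on a recursively enumerable class is polynomial precisely when $w$ is bounded (Proposition 4.15).

The hardness results in items 2–4 use large groups, and we do not prove them for Boolean variables. For Boolean symmetric CPTs we show that monotone arithmetic circuits need size $2^w$ on every dag (Proposition 4.16).

Section 2 contains definitions and related work. Section 3 gives the algorithm, Section 4 proves the hardness results, and Section 5 lists open questions.

## 2 DEFINITIONS AND PREVIOUS WORK

### 2.1 BAYESIAN NETWORKS

A BN consists of a dag $G$ on a set $V$ of $n\ge2$ nodes and a CPT for each node. The probability of a configuration is the product of the CPT entries it selects. An **observation** fixes the values of some nodes.

The problem PROB asks for the exact probability of an observation. CPT entries are rationals written in binary, and $s$ denotes the size of the instance. A conditional probability takes two calls to PROB, and by the chain rule PROB takes at most $n$ conditional probability queries. We therefore treat only PROB.

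Let $L=\lceil\log_2 n\rceil+1$. The notation $\tilde O$, $\tilde\Omega$ hides a fixed power of $L$. We write $\|\cdot\|$ for the Euclidean or operator norm.

### 2.2 RANK DECOMPOSITIONS

Let $M[v,u]=1$ if $u$ is a parent of $v$, and $M[v,u]=0$ otherwise. Then $(Mx)_v$ sums $x$ over the parents of $v$, and $(M^Tx)_v$ sums it over the children. The submatrix with rows $I$ and columns $J$ is $M[I,J]$. The empty matrix counts as nonsingular.

**Definition 2.1** *For $S\subseteq V$, with ranks taken over $\mathbb Q$, let*
$$\lambda(S)=\operatorname{rank}M[S,V\setminus S]+\operatorname{rank}M[V\setminus S,S].$$
*A **rank decomposition** splits $V$ recursively into two nonempty sets until only singletons remain. Its width is the largest $\lambda(S)$ over the sets that occur. The **rank-width** $w$ of $G$ is the minimum width. A set $X$ is **well-linked** if $\lambda(S)\ge\min(|X\cap S|,|X\setminus S|)$ for all $S$.*

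Let $m_v$ be row $v$ of $M$ and $e_v$ the $v$th unit vector. Over any field,
$$\operatorname{rank}\{m_v,e_v:v\in S\}=|S|+\operatorname{rank}M[S,V\setminus S].\tag{1}$$
Hence $\lambda$ is submodular. Moving one node across a cut changes $\lambda$ by at most 2.

**Example:** If the unmoralized graph has treewidth $k$, we can split $V$ along a tree decomposition so that the edges crossing each cut all meet one bag. Thus $w\le2(k+1)$. A complete bipartite graph directed from one side to the other has $w\le2$, although its treewidth can be $n/2$. □

### 2.3 SPECIFYING CPTs CONCISELY

**Definition 2.2** *A BN is **additive** if its variables take values in a finite abelian group $\Gamma$, given as a product of cyclic groups, and each CPT is an explicit $|\Gamma|\times|\Gamma|$ table $T_v(x_v\mid(Mx)_v)$.*

Every additive CPT is a symmetric function of the parents. Conversely, Boolean symmetric CPTs are additive over $\mathbb Z_n$, with probability zero on values other than 0 and 1. Symmetric CPTs on $D$ values are additive over $\mathbb Z_n^D$.

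### 2.4 OTHER RELATED WORK

Additive CPTs are closely related to causal independence (Zhang and Poole, 1996). Rank-width is due to Oum and Seymour (2006), and directed versions to Kanté and Rao (2013). Oum et al. (2014) used rational rank to bound the number of neighborhood counts across a cut, building on Bui-Xuan et al. (2013). Section 3 adapts these ideas to the signatures of Rosenkrantz et al. (2014).

Lower bounds in terms of rank-width or matroid branch-width are known for specially constructed graphs and matrices (Bergougnoux et al., 2023; Fomin et al., 2018). Lower bounds for *every* graph of large treewidth come from grid minors (Grohe, 2007; Chandrasekaran et al., 2008; Chekuri and Chuzhoy, 2016) or from flows (Marx, 2010).

Binary matroids have a grid theorem (Geelen et al., 2007), which we use in Proposition 4.15. It does not yield our main result. We know of no polynomial bound for it, and rational rank can be exponentially larger than binary rank.

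Several of the cited lower bounds assume the Exponential Time Hypothesis. A recent preprint (arXiv:2612.34699) announces a refutation of its counting version, and we use neither version. Our reductions are unconditional, and Corollary 4.14 uses the following assumption.

**Hypothesis H** *There is $\delta\in(0,1)$ such that, for all large $N$, Boolean circuits deciding 3-SAT on $N$ clauses have size at least $2^{N^\delta}$.*

## 3 AN ALGORITHM FOR ADDITIVE BNs OF SMALL RANK-WIDTH

### 3.1 NOTES ON RANK DECOMPOSITION

The following argument is that of Oum and Seymour (2006).

**Lemma 3.1** *A rank decomposition of width at most $6w+5$ can be found in time $2^{O(w)}n^{O(1)}$. Moreover, $G$ has a well-linked set of size at least $(w-2)/2$.*

**Proof:** Fix $k\ge2$ and a set $Z$ with $|Z|\ge2$ and $\lambda(Z)\le k$. We either split $Z$ into two sets with $\lambda\le k$, or find a well-linked set of size at least $(k-1)/2$.

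If $\lambda(Z)\le k-2$, split off any node. Otherwise $M[V\setminus Z,Z]$ or $M[Z,V\setminus Z]$ has rank at least $(k-1)/2$. Let $X\subseteq V\setminus Z$ index a basis of its rows or columns, respectively. Then $\lambda(Z\cup S)\ge|X\setminus S|$ for all $S$.

Using $2^{|X|}$ submodular minimizations, we either confirm that $X$ is well-linked or find $S$ with $\lambda(S)<\min(|X\cap S|,|X\setminus S|)$. In the latter case,
$$\lambda(Z\cap S)\le\lambda(Z)+\lambda(S)-\lambda(Z\cup S)<\lambda(Z).$$
Likewise $\lambda(Z\setminus S)<\lambda(Z)$. Neither set equals $Z$, so this is a valid split.

A well-linked set with $|X|\ge2$ forces $w\ge|X|/3$, because every decomposition contains a set holding between one third and two thirds of $X$. Recursive splitting from $V$ therefore succeeds for some $k\le6w+5$, and we try $k=2,3,\dots$ in turn. If $w\ge3$, it must fail for $k=w-1$, which gives the second claim. ■

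### 3.2 ALGORITHM FOR THE PROB PROBLEM

For a set $S$ of the decomposition, an **incoming signature** is a vector $M[S,V\setminus S]y$ and an **outgoing signature** is a vector $M[V\setminus S,S]x$, where $x$ and $y$ have entries in $\Gamma$. An integer matrix of rank $r$ factors through $\mathbb Z^r$. So there are at most $|\Gamma|^{\lambda(S)}$ signatures of each kind, and they can be listed by closure under addition.

For an incoming signature $a$ and an outgoing signature $b$, define
$$R_S[a,b]=\sum_x\prod_{v\in S}T_v\big(x_v\mid(M[S,S]x)_v+a_v\big).$$
The sum is over $x\in\Gamma^S$ that agree with the observation and have outgoing signature $b$. For singletons we compute this directly.

Suppose $S$ splits into $S_1$ and $S_2$. For each $a$ and each pair of outgoing signatures $b_1,b_2$ of $S_1,S_2$, add
$$R_{S_1}[a|_{S_1}+b_2|_{S_1},\,b_1]\cdot R_{S_2}[a|_{S_2}+b_1|_{S_2},\,b_2]$$
to the entry $R_S[a,\ b_1|_{V\setminus S}+b_2|_{V\setminus S}]$. Each configuration of $S$ is counted once, with the correct parent sums. The single entry of $R_V$ is the answer. All numbers have polynomial length, since the product of the input denominators is a common denominator.

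**Theorem 3.2** PROB *for additive BNs can be solved in time $|\Gamma|^{O(w+1)}s^{O(1)}$.* ■

## 4 HARDNESS RESULTS

### 4.1 OVERVIEW

A cut of large rank carries much information, but the signals crossing it are mixed together. We want to turn these mixtures into many separate wires while keeping the group small.

The key fact is that a nonsingular 0/1 matrix has determinant at least 1 in absolute value. From each such submatrix across a cut we obtain a real matrix of small norm and large total energy, called a *filter*, which the network can apply approximately.

If some filter spreads its energy over small entries, that filter alone provides many wires. Otherwise every cut of large rank is crossed by a large matching with little interference. We then show that a few such matchings form a highly connected graph, and we route wires through it.

In Sections 4.2–4.5, $n$ and $w$ exceed a sufficiently large absolute constant. We fix a parameter $h\ge1$ with $d:=h^{11}\le n$, and a prime $q$ with $n^{14}\le q\le2n^{14}$.

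### 4.2 TESTS AND SWITCHES

**Definition 4.1** *A **register** is a vector in $\mathbb Z_q^V$. A **test** with $k$ registers, whose contents are written $x\in(\mathbb Z_q^k)^V$, gives each node $v$ a predicate of $x_v$, $(Mx)_v$ and $(M^Tx)_v$, as a truth table. It **accepts** $x$ if all predicates hold.*

A node in a test may see sums over its children. Exact inference can simulate this.

**Lemma 4.2** *Counting the contents accepted by a test with $k$ registers reduces, in time $q^{O(k)}$, to one instance of* PROB *for an additive BN on $G$.*

**Proof:** Consider triples $x,y,z\in(\mathbb Z_q^k)^V$. Let $\kappa_v\in\{0,\dots,q-1\}$ be the residue of $z_v\cdot y_v-x_v\cdot(Mz)_v$. Then
$$\sum_v\kappa_v\equiv\sum_v z_v\cdot\big(y_v-(M^Tx)_v\big)\pmod q.$$
Let $\nu_j$ count the triples with $\sum_v\kappa_v=j$ in which each predicate holds on $(x_v,(Mx)_v,y_v)$. If $y=M^Tx$, the displayed residue is zero for every $z$. Otherwise it is equidistributed as $z$ varies. The required count is therefore
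$$q^{-kn}\Big(\sum_{j\equiv0}\nu_j-\sum_{j\equiv1}\nu_j\Big).$$

Take $\Gamma=\mathbb Z_q^k\times\mathbb Z_q^k\times\mathbb Z_q$ and $Q=q^{3kn}+1$. A node *fails* by taking the value $(0,0,1)$. Since $q>n$, the parent sum reveals whether some parent has failed, and in that case $v$ fails too.

Otherwise $v$ draws $(x_v,y_v,z_v)$ uniformly. If its predicate holds, it succeeds with probability $Q^{-\kappa_v}$, and in all other cases it fails. On success it takes the value $(x_v,z_v,0)$, or the value 0 if it is a sink. This defines an additive CPT.

All sinks have value 0 exactly when all nodes succeed. This observation has probability $q^{-3kn}\sum_j\nu_jQ^{-j}$. Since $\nu_j<Q$, the $\nu_j$ can be read off as digits. ■

**Definition 4.3** *A **switch** of size $t$ and cost $k\ge1$ has $t$ distinct nodes, called **terminals**, labelled by the vertices of a hypercube. For each direction of the cube it has a test with at most $k$ registers, in which each terminal holds a designated bit. These bits extend to accepted contents if and only if they agree across every cube edge in that direction.*

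A single node is a switch of size 1 and cost 1. We use this switch whenever a construction below calls for $t<2$.

**Lemma 4.4** *Given a switch of size $t$ and cost $k$, 3-SAT on at most $t$ clauses reduces to one instance of* PROB *on $G$ in time $2^{O(kL^2)}$.*

**Proof:** Give each clause its own terminal. The terminal stores a bit for each variable occurrence and checks the clause. Link the occurrences of each variable cyclically by equality requirements. By König's edge-coloring theorem, these requirements split into three partial permutations of the terminals. Complete them using unconstrained bits.

Any permutation of the cube is a product of at most $2\log_2t$ stages, each swapping the ends of some edges in one direction (Beneš, 1965). The stages can be found in polynomial time. Keep the bits between stages in registers. Two copies of that direction's test verify the swaps of a stage. Unswapped pairs feed zeros to these tests and check their own bits locally.

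The resulting test has $O(kL)$ registers and accepts some contents exactly when the formula is satisfiable. Apply Lemma 4.2. ■

### 4.3 FILTERS

Let $I,J$ be disjoint and let $B=M[I,J]$ be nonsingular of order $r\ge1$. For $\sigma\in[1/n,n]$ put
$$F=\sigma B(\sigma^2\mathrm{Id}+B^TB)^{-1}.$$

**Lemma 4.5** *(a) $\|F\|\le1/2$, and for some $\sigma$ the squares of the entries of $F$ sum to $\Omega(r/L)$.*

*(b) Suppose each $u\in J$ determines from its registers a real number $x_u$ with $|x_u|\le n^4$. With $O(1)$ further registers, the nodes of $I$ can obtain $Fx$ in the following sense: accepted contents of the new registers exist, and all accepted contents give $Fx$ to within Euclidean error $n^{-4}$. The same holds for $F^T$, from $I$ to $J$.*

**Proof:** (a) A singular value $\tau$ of $B$ gives the singular value $\sigma\tau/(\sigma^2+\tau^2)\le1/2$ of $F$. This is at least $2/5$ when $\sigma\le\tau\le2\sigma$. The singular values of $B$ are at most $r$, and their product is $|\det B|\ge1$. So at least half of them lie in $[1/n,n]$, and some interval $[\sigma,2\sigma]$ contains $\Omega(r/L)$ of them.

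(b) The system
$$\sigma a+B^Tb=x,\qquad \sigma b-Ba=0$$
has a unique solution, and it satisfies $\sigma b=Fx$. The matrix of the system is $\sigma\,\mathrm{Id}$ plus a skew-symmetric matrix, so its inverse has norm at most $1/\sigma$.

Store $a$ and $b$ in two registers, required to vanish outside $J$ and $I$ respectively. Entries represent multiples of $n^{-6}$ of absolute value at most $n^6$, so no sum wraps around modulo $q$. Each node of $I\cup J$ sees all terms of its own equation and checks it with tolerance $n^{-5}$.

The rounded exact solution is accepted. Any accepted pair has residual of norm at most $n^{-4}$, so $\|\sigma b-Fx\|\le n^{-4}$. For $F^T$, exchange $B$ and $B^T$. ■

**Definition 4.6** *For each such $B$, fix $\sigma$ as in Lemma 4.5(a) and call $F$ the **filter** of $B$. It is **diffuse** if the entries of square less than $1/d$ contribute at least half of the sum of squares.*

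We also need a standard partition fact. A vertex set $P$ of a multigraph is **$\phi$-expanding** if each $S\subseteq P$ has at least $\phi\min(|S|,|P\setminus S|)$ edges to $P\setminus S$.

**(P)** *A multigraph on $m$ vertices has a partition into $\phi$-expanding parts with at most $\phi m\log_2m$ edges between parts.*

To see this, split repeatedly along violating cuts and charge the cut edges to the smaller side. Each vertex is charged at most $\phi$, at most $\log_2m$ times.

### 4.4 A SWITCH FROM ONE DIFFUSE FILTER

**Lemma 4.7** *If some filter $F$ is diffuse, then $G$ has a switch of size $\tilde\Omega(h)$ and cost $\tilde O(1)$.*

**Proof:** Entries of square less than $n^{-2}$ contribute at most $r/n$ in total. Hence, for some $\Delta\in[d,n^2]$, there are $\Omega(r\Delta/L^2)$ entries with squares in $[1/(2\Delta),1/\Delta)$. View them as the edges of a bipartite graph on $I\cup J$. Its degrees are at most $2\Delta$, since $\|F\|\le1$.

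Apply (P) with $\phi=\Theta(\Delta/L^3)$ small enough that some part $U$ contains an edge. From now on, neighbors are taken inside $U$. Put $m=|U|$ and $\rho=4\Delta/\phi=O(L^3)$. Degrees in $U$ lie between $\phi$ and $2\Delta$, so $|U\cap I|\ge m/\rho$.

Let $t$ be the largest power of two at most $h/L^C$, where $C$ is a large constant. Put $c=(100t^3L\rho)^2$. Call an ordered pair of nodes of $U\cap J$ *poor* if they have fewer than $c$ common neighbors.

**Case 1:** For some $f\in U\cap I$, at most a $1/(10tL)$ fraction of the ordered pairs of neighbors of $f$ are poor.

As in dependent random choice (Fox and Sudakov, 2011), choose the terminals independently and uniformly among the neighbors of $f$. Since $\phi\ge100t^2$, with probability at least $0.9$ they are distinct and no cube edge is poor.

Fix a direction, with pairs $(a_i,b_i)$. If pair $i$ is poor, let $\Lambda_i=0$. Otherwise let $C_i$ be its set of common neighbors, and let $\Lambda_i$ be the diagonal matrix supported on $C_i$ with
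$$\Lambda_i[u,u]=\frac1{|C_i|\,F[u,a_i]\,F[u,b_i]}.$$
Write $F_a$ for column $a$ of $F$, and put $\gamma_{ijl}=F_{b_j}^T\Lambda_iF_{a_l}$. Then $\gamma_{iii}=1$ unless pair $i$ is poor. We bound the remaining terms.

For a fixed vector $y$ and a random neighbor $a$ of $f$,
$$\mathbb E\langle y,F_a\rangle^2\le\|F^Ty\|^2/\phi\le\|y\|^2/\phi.\tag{2}$$
Suppose $l\ne i$. Then $a_l$ is independent of $\Lambda_iF_{b_j}$, so $\mathbb E\gamma_{ijl}^2\le\mathbb E\|\Lambda_iF_{b_j}\|^2/\phi$. There are two possibilities.

- If $j=i$, then $\|\Lambda_iF_{b_i}\|^2\le2\Delta/c\le4\Delta^2/(c\phi)$.
- If $j\ne i$, then (2) for coordinate vectors gives $\mathbb E\|\Lambda_iF_{b_j}\|^2\le4\Delta^2/(c\phi)$, because the squared entries of $\Lambda_i$ sum to at most $4\Delta^2/c$.

The case $l=i\ne j$ is symmetric. Thus $\mathbb E|\gamma_{ijl}|\le\rho/\sqrt c$ unless $i=j=l$. Over all directions there are at most $t^3L$ such terms, so their absolute values have expected sum at most $1/100$. By Markov's inequality we can fix distinct terminals, with no poor cube edge, for which this sum is at most $1/4$.

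The test places the bits of the $a_l$ in an otherwise zero vector. It applies $F$, multiplies locally by $\sum_i\Lambda_i$, whose entries are at most $n^2$ in absolute value, and applies $F^T$. Node $b_j$ obtains the bit of $a_j$ to within $1/4+O(n^{-2})$. It accepts if the result is within $1/2$ of its own bit. The cost is $O(1)$.

**Case 2:** No such $f$ exists.

Count the triples consisting of a poor pair and one of its common neighbors. This gives
$$\frac m\rho\cdot\frac{\phi^2}{10tL}\le m^2c.$$
Hence $m\ge\Delta^2/\tilde O(t^7)$. As $\Delta\ge h^{11}$,
$$m\ge\Delta\,t^4L^{11C-O(1)}.\tag{3}$$

Consider the walk on $U$ that crosses each incident edge with probability $1/(4\Delta)$ and otherwise stays. It is lazy and symmetric, and its conductance is at least $1/\rho$. After $\ell=O(\rho^2L)$ steps, every transition probability is at least $1/(2m)$ (Sinclair and Jerrum, 1989).

Choose the terminals independently and uniformly in $U$. Join the ends of each cube edge by an $\ell$-step walk conditioned on those ends. The law of such a walk is at most twice that of the stationary walk, so it occupies any given node at a given time with probability at most $2/m$. The walks $p_i$ in one direction are independent.

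Let $\hat F$ be the symmetric matrix on $I\cup J$ with off-diagonal blocks $F,F^T$ and zero diagonal blocks. Its rows have norm at most 1. So for $i\ne j$ and each step $\tau$,
$$\mathbb E\big|\hat F[p_i(\tau+1),p_j(\tau)]\big|\le2/\sqrt m.$$
Summed over all directions, steps and pairs, this is at most $2L\ell t^2/\sqrt m$. The probability that two terminals coincide, or that two walks in one direction occupy the same node at the same time, is $O(L\ell t^2/m)$. By (3), for $C$ large we can fix an outcome with no such coincidence in which the sum is at most $1/(4\sqrt{2\Delta})$.

For each time $\tau$, one register holds a bit at each node $p_i(\tau)$ and zero elsewhere. Apply $\hat F$ to this register. If walk $i$ moves, node $p_i(\tau+1)$ divides its result by $\hat F[p_i(\tau+1),p_i(\tau)]$, whose absolute value is at least $1/\sqrt{2\Delta}$. It obtains the previous bit to within $1/4+o(1)$ and accepts if this value is within $1/2$ of its own bit. If the walk stays, equality is checked locally. The cost is $O(\ell)=\tilde O(1)$. ■

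### 4.5 A SWITCH WHEN NO FILTER IS DIFFUSE

Assume throughout this subsection that no filter is diffuse. Put $\eta=1/(400L^2)$.

#### 4.5.1 Crossing One Cut

**Definition 4.8** *A **link** is a matching with edges $e=u_ev_e$, together with a filter $F$ in which the $u_e$ are columns and the $v_e$ are rows. We require $|F[v_e,u_e]|\ge1/\sqrt d$. We also require $\|E\|\le\eta$, where the **interference matrix** $E$ has zero diagonal and off-diagonal entries $E[e,g]=F[v_e,u_g]/F[v_e,u_e]$.*

The edges of a link need not be edges of $G$.

**Lemma 4.9** *There is $\alpha=\tilde O(d)$ such that, whenever $I,J$ are disjoint and $M[I,J]$ is nonsingular of order $r\ge1$, some link between $I$ and $J$ has at least $r/\alpha$ edges.*

**Proof:** The squared entries of the filter that are at least $1/d$ form a fractional bipartite matching of value $\Omega(r/L)$. So these entries contain a matching of that size. Take the submatrix with this matching on its diagonal, and set the diagonal to zero. The result has norm at most 1.

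The paving theorem of Ravichandran and Srivastava (2017) partitions the indices of any zero-diagonal matrix of norm at most 1 into $O(\theta^{-2})$ sets whose principal submatrices have norm at most $\theta$. Take $\theta=\eta/\sqrt d$ and keep the largest set. ■

#### 4.5.2 Crossing All Cuts with Few Links

Each link will cost registers, so we cannot afford one for every cut. The next lemma is the central step. Unions of links are taken with multiplicity, and $\operatorname{cut}_H(S)$ counts the edges of $H$ leaving $S$.

**Lemma 4.10** *Let $M[I,J]$ be nonsingular, where $I$ and $J$ may overlap. There is a union $H$ of $\tilde O(d)$ links such that, for all $S\subseteq V$,*
$$\big||S\cap I|-|S\cap J|\big|\le\tilde O(d)\cdot\operatorname{cut}_H(S).$$

**Proof:** Let $m=|I|\ge1$. We find a nonsingular submatrix $M[I',J']$ of $M[I,J]$, of order at most $m/2$, and prove the inequality for $I\setminus I'$ and $J\setminus J'$. Repeating this at most $L$ times and adding the inequalities gives the lemma.

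Put $T=I\cup J$, $\mu=m/(4\alpha L)$, $\phi=1/(16\alpha L^2)$, and
$$\lambda'(S)=\operatorname{rank}M[I\cap S,J\setminus S]+\operatorname{rank}M[I\setminus S,J\cap S].$$

**Part 1: Building $H$.** Start with no edges on $T$. In each round, apply (P) to the current $H$. At most $\mu/2$ edges run between parts. If every union $S$ of parts satisfies
$$\lambda'(S)\le m/(2L),\tag{4}$$
stop. Otherwise take a violating $S$. Lemma 4.9 gives a link inside $T$ with at least $\mu$ edges, all crossing $S$. Add it to $H$.

We bound the number of rounds by the entropy argument of Khandekar et al. (2007). Each $v\in T$ holds a distribution $\pi_v$ on $T$, initially concentrated at $v$. When a link is added, the two ends of each of its edges replace their distributions by the average.

Each edge crossing $S$ moves at most $1/2$ unit of mass in each direction. So, just before the new link is added,
$$\sum_{v\in T\setminus S}\pi_v(S)+\sum_{u\in S}\pi_u(T\setminus S)\le\operatorname{cut}_H(S)\le\mu/2.$$
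For a new edge $uv$ with $u\in S$, the total variation distance between $\pi_u$ and $\pi_v$ is at least $1-\pi_u(T\setminus S)-\pi_v(S)$. Its average over the new edges is therefore at least $1/2$.

By Pinsker's inequality, averaging two distributions increases the sum of their entropies, in nats, by at least the square of this distance. Each round thus gains at least $\mu/4$. The total entropy never exceeds $2mL$, so at most $32\alpha L^2$ links are added.

**Part 2: Removing balanced sets.** Use the final partition. Choose a smallest nonsingular submatrix $B=M[I',J']$ of $M[I,J]$ such that every part contains equally many elements of $I\setminus I'$ and $J\setminus J'$.

The function $z=\mathbf 1_{I\setminus I'}-\mathbf 1_{J\setminus J'}$ has values in $\{0,\pm1\}$ and sums to zero on each part $P$. By expansion,
$$\Big|\sum_{v\in S}z_v\Big|\le\sum_P\min(|P\cap S|,|P\setminus S|)\le\operatorname{cut}_H(S)/\phi.$$
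This is the desired inequality. It remains to show that $|I'|\le m/2$.

**Part 3: The inverse of the remainder is triangular.** Let $A=B^{-1}$, with rows $J'$ and columns $I'$. Draw an arc from part $P$ to part $P'$ if $A[j,i]\ne0$ for some $j\in P$ and $i\in P'$.

Suppose this digraph has a cycle, possibly a loop. Take a shortest one, and choose one witnessing entry for each of its arcs. These entries use one row and one column from each part on the cycle. The submatrix on those rows and columns has no other nonzero entry, since such an entry would give a shorter cycle. It is therefore nonsingular.

By Jacobi's complementary minor identity, deleting the corresponding columns and rows from $B$ leaves a nonsingular matrix. Balance is preserved, which contradicts the choice of $B$. So the digraph is acyclic.

**Part 4: The remainder is small.** Number the parts by $L$-bit integers in topological order. Write $A=\sum_bA_b$, where $A_b$ keeps the entries whose row and column numbers first differ in bit $b$, reading from the most significant end. Some $A_b$ has rank at least $|I'|/L$.

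Let $S$ be the union of the parts whose bit $b$ is 0. Group the rows and columns of $A[J'\cap S,I'\setminus S]$ by the bits preceding $b$. This matrix is block triangular, and its diagonal blocks are the blocks of $A_b$. So its rank is at least $|I'|/L$.

Let $\Pi$ denote coordinate projection onto $S$, on either index set. Then
$$A\Pi-\Pi A=A(\Pi B-B\Pi)A.$$
The left side has rank at least $|I'|/L$, and the right side has rank at most $\lambda'(S)$. Now (4) gives $|I'|\le m/2$. ■

**Lemma 4.11** *There are a set $X$ of $\Omega(w)$ nodes, a union $H$ of $\tilde O(d)$ links, and for each $a,b\in X$ a distribution on simple $a$–$b$ paths of $H$, with the following property. For independent uniform $a,b\in X$, the random path uses any given edge with probability at most $p=\tilde O(d/w)$.*

**Proof:** Subsets of well-linked sets are well-linked. So Lemma 3.1 gives a well-linked set $X$ of even size $\Omega(w)$. Consider a bisection $X_1,X_2$ of $X$ and put $z=\mathbf 1_{X_1}-\mathbf 1_{X_2}$. Then $z(S):=\sum_{v\in S}z_v\le\lambda(S)$ for every $S$.

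Let $m'_v$ be row $v$ of $M^T$. Give node $v$ the four vectors
$$(m_v,0),\quad(e_v,0),\quad(0,m'_v),\quad(0,e_v)$$
in $\mathbb Q^V\oplus\mathbb Q^V$. By (1), the vectors belonging to $S$ have rank $2|S|+\lambda(S)\ge\sum_{v\in S}(2+z_v)$. This is the condition of Rado's theorem (1942) for choosing $2+z_v$ vectors at each node, all linearly independent.

The $2n$ chosen vectors form a basis, so they give a basis of each summand. The vectors $\{m_v:v\in I\}\cup\{e_v:v\notin J\}$ form a basis exactly when $M[I,J]$ is nonsingular. Counting the vectors chosen at each node gives
$$z=(\mathbf 1_I-\mathbf 1_J)+(\mathbf 1_{I^*}-\mathbf 1_{J^*}),$$
where $M[I,J]$ and $M[J^*,I^*]$ are nonsingular.

Two applications of Lemma 4.10 give $\tilde O(d)$ links whose union satisfies $|z(S)|\le K\operatorname{cut}(S)$ for an integer $K=\tilde O(d)$. By integral max-flow min-cut, this union contains paths matching $X_1$ to $X_2$ that use each edge at most $K$ times.

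By the cut-matching theorem (Khandekar et al., 2009), one can choose $O(L^2)$ bisections adaptively so that the matchings returned across them form a graph on $X$ with edge expansion $\Omega(1)$. Let $H$ be the union of all the links used for these bisections. Then, for every $S$,
$$K\operatorname{cut}_H(S)\ge\Omega\big(\min(|X\cap S|,|X\setminus S|)\big).$$

Place demand $|X|^{-2}$ on each ordered pair in $X$. The demand across any cut is $O(K/|X|)$ times its number of edges. The multicommodity flow-cut gap is $O(L)$ (Linial et al., 1995), so all demands can be routed with load $O(KL/|X|)$ per edge. Decomposing the flows into paths gives the distributions. ■

#### 4.5.3 Making Long Paths Exact

A small operator norm does not bound the interference at every receiver for every input. Since one wrong bit breaks a path, we must show that no set of errors can sustain itself.

**Lemma 4.12** *If no filter is diffuse, then $G$ has a switch of size $\tilde\Omega(\sqrt{w/d})$ and cost $\tilde O(d)$.*

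**Proof:** Take $X,H,p$ from Lemma 4.11, enlarging $p$ if necessary so that $p\ge1/|X|$. Let $E$ be the block-diagonal matrix on the edges of $H$ formed from the interference matrices of its links. Thus $\|E\|\le\eta$.

Let $t$ be the largest power of two at most $1/(10\sqrt p)$. Choose the terminals independently and uniformly in $X$, and choose a random path for each cube edge.

*Choosing the paths.* The paths $P_i$ in one direction are independent. For an edge $e$ of $H$, put
$$Y_{e,i}=\Big(\sum_{g\in P_i}E[e,g]^2\Big)^{1/2}.$$
Then $Y_{e,i}\le\eta$ and $\mathbb EY_{e,i}\le\eta\sqrt p$. Both $\sum_iY_{e,i}/\eta$ and the number of paths through $e$ are sums of independent $[0,1]$ variables, with mean at most 1. By the Chernoff bound, each exceeds $10L$ with probability at most $2^{-10L}$.

Since $H$ has at most $n^3$ edges, we can fix distinct terminals and paths for which both sums are at most $10L$, for every edge and every direction.

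*The test.* Fix a direction. Make $10L$ copies of each link, and assign each traversal of an edge to its own copy of that edge. Call these traversals *hops*. There are at most $n^2$ of them. The interference matrix $\tilde E$ on hops is block diagonal, and its blocks are principal submatrices of $E$. Hence $\|\tilde E\|\le\eta$.

Every node stores one bit for each path through it. For a hop $e$, let $\beta_e$ and $\beta'_e$ be the bits of its path at $u_e$ and $v_e$. Give each hop a sign $\xi_e$, to be chosen below.

In each link copy, feed $\xi_g\beta_g$ into the filter at $u_g$ for each of its hops $g$, and feed zero elsewhere. After dividing by $F[v_e,u_e]$, node $v_e$ has
$$\xi_e\beta_e+\sum_g\tilde E[e,g]\,\xi_g\beta_g$$
up to an error of at most $\sqrt d\,n^{-4}\le1/8$. It accepts if its value is within $1/2$ of $\xi_e\beta'_e$. A node meets at most one hop per link copy, so $\tilde O(d)$ registers suffice.

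*Completeness.* Choose the signs independently and uniformly. By Hoeffding's inequality, with probability $1-o(1)$ every hop $e$ and path $P_i$ satisfy
$$\Big|\sum_{g\text{ on }P_i}\tilde E[e,g]\,\xi_g\Big|\le4\sqrt L\,Y_{e,i}.$$
Consequently, for *every* assignment $\beta^0$ that is constant on each path,
$$\Big|\sum_g\tilde E[e,g]\,\xi_g\beta^0_g\Big|\le40\eta L^{3/2}\le1/8.\tag{5}$$
So all such assignments extend to accepted contents.

*Soundness.* Suppose some accepted contents have a nonempty set $Z$ of hops with $\beta_e\ne\beta'_e$. Write $\beta=\beta^0+y$, where $\beta^0_g$ is the first bit on the path of $g$. The entries of $y$ lie in $\{0,\pm1\}$. The vector $y$ is determined by $Z$ and by whether each change is from 0 to 1 or from 1 to 0.

Acceptance and (5) imply $|\sum_g\tilde E[e,g]\xi_gy_g|\ge1/4$ for all $e\in Z$. So for some $\tau\in\{\pm1\}^Z$, extended by zeros,
$$\sum_g\xi_g\,y_g\,(\tilde E^T\tau)_g\ge|Z|/4.\tag{6}$$
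For fixed $(Z,y,\tau)$, the squared coefficients of the $\xi_g$ sum to at most $\eta^2|Z|$. By Hoeffding's inequality, (6) has probability at most $\exp(-|Z|/(32\eta^2))$. There are at most $(4n^2)^j$ triples with $|Z|=j$, and
$$\sum_{j\ge1}(4n^2)^j\,e^{-j/(32\eta^2)}=o(1).$$
Hence some choice of signs satisfies (5) and excludes (6) for all triples. With those signs, the bits in any accepted contents are constant on each path. ■

### 4.6 THE MAIN THEOREM

**Theorem 4.13** *For each $0<\varepsilon\le1$ there is $b$ with the following property. For every dag $G$ with $w\ge L^b$, there is $N\ge w^{\varepsilon/200}$ such that 3-SAT on at most $N$ clauses reduces to one instance of* PROB *for an additive BN on $G$. The reduction takes time at most $2^{N^\varepsilon}$, given advice of length at most $2^{N^\varepsilon}$ that depends only on $G$ and $\varepsilon$.*

**Proof:** Take $h=w^{\varepsilon/100}$. Since $2^b\le w\le n$, the standing assumptions of Section 4.1 hold for large $b$. Every factor hidden by $\tilde O$ is at most $w^{O(1/b)}$.

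If some filter is diffuse, Lemma 4.7 gives a switch with $t\ge w^{\varepsilon/200}$ and $k\le w^{O(1/b)}$. Otherwise Lemma 4.12 gives one with
$$t\ge w^{1/2-0.055\varepsilon-O(1/b)}\ge w^{0.4},\qquad k\le w^{0.11\varepsilon+O(1/b)}.$$
In both cases the exponent $O(kL^2)$ of Lemma 4.4 is at most $t^\varepsilon$ when $b$ is large. Take $N=t$, and let the advice be the terminals and truth tables of the switch. ■

**Corollary 4.14** *Assume Hypothesis H. Let $\mathcal G$ be any class of dags, and consider* PROB *for additive BNs on $\mathcal G$.*

*(a) It is solvable in time $2^{(\log s)^{O(1)}}$ if and only if $w\le L^{O(1)}$ on $\mathcal G$.*

*(b) There are $b,c>0$, depending only on $\delta$, such that the following holds for every algorithm that solves it. All but finitely many $G\in\mathcal G$ with $w\ge L^b$ have an instance on which the algorithm takes more than $s^{w^c}$ steps.*

**Proof:** (a) Sufficiency follows from Theorem 3.2. Conversely, suppose there is an algorithm running in time $2^{O((\log s)^a)}$ with $a\ge1$, and that no power of $L$ bounds $w$ on $\mathcal G$. Apply Theorem 4.13 with $\varepsilon=\delta/(2a)$. Hard-wiring the advice gives circuits of size $2^{O(N^{\delta/2})}$ for 3-SAT, for arbitrarily large $N$. This contradicts H.

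(b) Take $\varepsilon=\delta/3$, the corresponding $b$, and $c=\varepsilon^2/200$. On the instances produced by the reduction, $s^{w^c}\le2^{N^{2\varepsilon}}$. This running time would contradict H once $N$ is large. Since $N\ge L^{b\varepsilon/200}$, only finitely many dags are excepted. ■

### 4.7 BOUNDED WIDTH AND BOOLEAN VARIABLES

Theorem 4.13 says nothing when $w$ grows very slowly. In that range a grid theorem gives a qualitative answer.

**Proposition 4.15** *Assume FPT ≠ W[1]. For a recursively enumerable class $\mathcal G$,* PROB *for additive BNs on $\mathcal G$ is solvable in polynomial time if and only if $w$ is bounded on $\mathcal G$.*

**Proof:** Sufficiency follows from Theorem 3.2. For necessity, consider the binary matroid on the $3n$ vectors $m_v$, $e_v$, $m_v+e_v$. We first bound $w$ in terms of its branch-width.

Take a cubic tree whose leaves are these vectors, such that the spans of the two sides of each edge meet in dimension at most $b$. Attach each node $v$ to the median of its three leaves. For a tree vertex, let $W$ be the sum of the intersections at its three incident edges, so $\dim W\le3b$.

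Each vector of a node is the sum of the other two. Hence the nodes attached at this vertex have all their vectors in $W$, and the nodes attached within a branch have their vectors in the span of that branch.

Hang the nodes as leaves next to their tree vertices. This gives a rank decomposition in which the spans of the two sides of any cut meet in dimension at most $b+2\cdot3b=7b$. By (1), this dimension is $\lambda$ computed over $\mathbb F_2$. A 0/1 matrix of binary rank $r$ has at most $2^r$ distinct rows. Thus $w\le2^{7b+1}$.

Geelen et al. (2007) proved that binary matroids of sufficiently large branch-width have the cycle matroid of the $g\times g$ grid as a minor. If $w$ is unbounded on $\mathcal G$, then for any $g\ge2$ we can find by enumeration a dag in $\mathcal G$ with such a minor. We reduce $g$-Clique to PROB on that dag.

Given a graph on $m$ vertices, let the symbols allowed at grid cell $(i,j)$ be ordered pairs of vertices, equal if $i=j$ and adjacent otherwise. Neighboring cells must agree in the first component along rows and in the second along columns. A consistent assignment exists exactly when there is a $g$-clique. Write the symbol of cell $(i,j)$ in block $(i\bmod2,\,j\bmod2)$ of a binary vector with four blocks and total length $\ell=O(\log m)$.

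For $x\in(\mathbb F_2^\ell)^V$, label each matroid element $a$ by $\sum_va_vx_v$. Node $v$ can determine the labels of its three elements from $x_v$ and $(Mx)_v$. Require contracted elements to have label zero, and ignore deleted elements. The possible labels on the grid edges are then exactly the differences of vertex potentials.

Require each grid edge to carry the sum of two compatible symbols for its ends. Labels sum to zero around each square face, and the four corners use different blocks. So all edges at a cell show the same symbol for that cell. Conversely, any consistent assignment is a valid potential.

Let each node draw $x_v$ uniformly and fail if its requirements are violated. Propagate failure to the sinks as in Lemma 4.2, over $\Gamma=\mathbb Z_2^\ell\times\mathbb Z_n$. The observation has positive probability exactly when there is a $g$-clique. Since $|\Gamma|=n\,m^{O(1)}$ and $n$ depends only on $g$, polynomial inference would give FPT = W[1]. ■

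For Boolean symmetric CPTs, every observation probability is an evaluation of the network polynomial
$$f_G=\sum_{x\in\{0,1\}^V}\prod_v\theta_{v,x_v,(Mx)_v}.$$
The last result follows the parse-tree method of Jerrum and Snir (1982).

**Proposition 4.16** *For every dag $G$, the smallest monotone arithmetic circuit of fan-in two for $f_G$ has between $2^w$ and $n^{O(w+1)}$ gates.*

**Proof:** The algorithm of Section 3.2 gives the upper bound. For the lower bound, discard gates that do not contribute to the output. Since nothing cancels, each gate has a set $S$ such that each of its monomials has one indeterminate per node of $S$ and no others.

A parse tree for the monomial of $x$ induces a rank decomposition. It therefore contains a gate with $\lambda(S)\ge w$. Assign $x$ to that gate.

If $x$ and $x'$ are assigned to the same gate, exchanging their subtrees yields another monomial of $f_G$. This forces $x-x'$ to be annihilated by both $M[S,V\setminus S]$ and $M[V\setminus S,S]$, on the respective coordinates. An affine subspace of codimension $\lambda(S)$ contains at most $2^{n-\lambda(S)}$ Boolean points. So each gate receives at most $2^{n-w}$ of the $2^n$ configurations. ■

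## 5 CONCLUSIONS

For exact inference with additive CPTs over groups given in the input, rank-width plays the role that treewidth plays for unrestricted CPTs. Under the assumptions of Corollary 4.14 and Proposition 4.15, it characterizes both the quasi-polynomial and the polynomial classes of dags.

Three questions remain open. First, does Theorem 4.13 hold for Boolean variables? Second, does it hold for approximate inference? Lemma 4.2 needs the exact probability. Third, can the exponent $w^c$ be improved, and the condition $w\ge L^b$ removed?
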